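# Wavelet density estimation for stratified size-biased samples with unknown random biasing functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a density on $[0,1]^d$ from $M$ size-biased strata of $n$ observations each, when every biasing function differs from its nominal value by an unknown random factor. The nominal functions are bounded away from zero and infinity, and the log-density lies in a Hölder ball of order $s$. The log-factors are i.i.d., centered and lie in a Hölder ball of order $\beta$; their law is otherwise unknown. For $n$ above a fixed power of $\log M$, the minimax mean integrated squared error is the largest of $\lceil s/\beta\rceil+1$ explicit powers of $M, Mn, Mn^2,\dots$. It is attained by a wavelet estimator tuned to $s$ and $\beta$. The bounds match up to constants, except for a logarithmic factor in the last term when $s/\beta$ is a non-integer larger than one. We also find the stratum size at which the rate $1/M$ is reached. For constant nominal functions, order $\log M$ observations per stratum are necessary and sufficient for a rate polynomial in $M$.

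**Key words:** Size-biased data; Wavelet density estimation; Random biasing functions; Minimax rates; U-statistics.

## 1 Introduction

A sample is size-biased when a unit of size $y$ is recorded with a chance proportional to some function $g(y)$. The observations then have density $gf/\mu$, where $f$ is the density of interest and $\mu$ is a normalizing constant.

Ramírez and Vidakovic (2010) considered several strata with a common $f$ and known biasing functions $g_1,\dots,g_M$. They averaged wavelet estimators over the strata, studied consistency, and left rate optimality open. Their applications also show the weak point of the model. In a study of blood alcohol levels the $g_m$ had to be elicited subjectively, much like a prior, and in a simulation they were recovered from one stratum with known bias.

When the strata are hospitals or police districts, each will depart from an elicited function in its own way, and there may be none whose bias is known. A more realistic assumption is that the elicitation is right on average. We therefore give the $n$ observations of stratum $m$ the density

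$$
p_m(y)=\frac{g_m(y)\,e^{W_m(y)}f(y)}{\mu_m},\qquad m=1,\dots,M. \tag{1}
$$

Here $g_m$ is known, while the $W_m$ are unobserved i.i.d. random functions with mean zero and unknown law. We ask how well $f$ can be estimated, and how large the strata must be.

For known biasing functions the theory goes back to Cox (1969) and Vardi (1985). Efromovich (2004) obtained sharp minimax constants, and adaptive estimators were given by Brunel et al. (2009) and Chesneau (2010). Unknown biasing functions have been treated through parametric forms (Gilbert et al., 1999) and through recaptures (Lloyd and Jones, 2000). Fan et al. (2026) study many samples that are mixtures of a few common densities.

Model (1) also belongs to functional data analysis. When $g_m\equiv1$, $f$ is the mean of the random density $p_m$ in the geometry of Egozcue et al. (2006). Samples of densities are usually analyzed by first smoothing each sample and then applying a nonlinear transformation (Petersen and Müller, 2016; Qiu et al., 2020). This leaves a bias that averaging over strata does not remove. For curves observed with additive noise at random points of $[0,1]$, Cai and Yuan (2011) showed that a mean of smoothness $s$ has minimax rate $M^{-1}+(Mn)^{-2s/(2s+1)}$. To our knowledge, the minimax rate in (1) has not been determined.

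Our tools come from the estimation of integral functionals. Expansions around a pilot estimator, with unbiased estimators of the polynomial terms, appear in Birgé and Massart (1995) and, with wavelets, in Kerkyacharian and Picard (1996). Hyperbolic truncation of higher-order U-statistics is used by Robins et al. (2017). Our lower bounds use moment matching, as in Lepski et al. (1999) and, for populations of parameters, Tian et al. (2017).

In this work $\log f$ has smoothness $s$, the $W_m$ have smoothness $\beta$, and the $g_m$ are bounded above and below. We show that the analogue of the Cai–Yuan rate holds for $s\le\beta$, even when $n$ is only a large enough power of $\log M$. For $s>\beta$ it fails in general. There are then $\lceil s/\beta\rceil-1$ further regimes, governed by pairs, triples and larger groups of nearby observations within a stratum. We determine the rate in each, with a logarithmic gap only in the last one and only when $s/\beta$ is not an integer. For $s\ge2\beta$, the exponent for pairs has the form found by Shen et al. (2020) for variance functions and by Kennedy et al. (2024) for treatment effects.

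Section 2 constructs an estimator for one stratum. Section 3 combines the strata and states the results. Section 4 gives examples, Section 5 an application to samples of densities, and Section 6 concludes. The proofs are in the Appendix.

## 2 Wavelet estimator for a single stratum

Let $s,\beta>0$. Let $\{\psi_{j,\nu}\}$ be a boundary-corrected tensor-product Daubechies basis of $\mathcal L_2([0,1]^d)$, with regularity above $\max(s,\beta)$. Level $j=0$ contains the scaling functions and the levels $j\ge1$ contain the details. Put

$$
D_j(x,y)=\sum_\nu\psi_{j,\nu}(x)\psi_{j,\nu}(y),\qquad P_J=\sum_{j\le J}D_j,
$$

and identify these kernels with the corresponding projections. We write $\|\cdot\|$ for the $\mathcal L_2$ norm and

$$
\|u\|_{(a)}=\sup_{j,\nu}2^{j(a+d/2)}|\langle u,\psi_{j,\nu}\rangle|
$$

for the Hölder–Zygmund norm.

The known functions $g_m$ are measurable and satisfy $B^{-1}\le g_m\le B$. They need not be continuous. The class $\mathcal P$ consists of all pairs of a density $f$ and a law of $W$ such that

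$$
\|\log f\|_{(s)}\le L,\qquad \|W\|_{(\beta)}\le L\ \text{ a.s.},\qquad \mathbb EW(x)=0\ \text{ for all }x. \tag{2}
$$

Given $W_1,\dots,W_M$, all observations are independent with densities (1). Let $N=Mn$ and $\ell=\lceil\log_2N\rceil$. Positive constants $c,C$ depend only on $d,s,\beta,L,B$ and the basis.

If $\beta>s$, then (2) also holds with $\beta$ replaced by $s$. In constructing the estimator we therefore assume $\beta\le s$.

Fix a stratum, drop its index, and put $q=fe^W/\mu$. There is a known constant $\Gamma$ such that $2/\Gamma\le q\le\Gamma/2$. We seek an estimator of $\log q$ with very small bias. Its variance may be large, since it will be averaged over the strata.

From the first $n_1=\lfloor n/2\rfloor$ observations, compute the thresholded estimator

$$
\tilde q=\sum_{j:\,2^{jd}\le n^{1/4}}\ \sum_\nu \hat c_{j,\nu}\mathbf 1\big(|\hat c_{j,\nu}|>2n^{-1/4}\big)\psi_{j,\nu},
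\qquad
\hat c_{j,\nu}=\frac1{n_1}\sum_{i\le n_1}\frac{\psi_{j,\nu}(Y_i)}{g(Y_i)}. \tag{3}
$$

Replace $\tilde q$ by the constant $1$ if it leaves $[1/\Gamma,\Gamma]$. Put $u=q/\tilde q-1$. When $u$ is small,

$$
\log q=\log\tilde q+\sum_{k\ge1}\frac{(-1)^{k+1}}k\sum_{\mathbf j\in\mathbb N_0^k}\ \prod_{i=1}^kD_{j_i}u. \tag{4}
$$

For a new observation $Y$, the variable

$$
X_j(x,Y)=\frac{D_j(x,Y)}{g(Y)\tilde q(Y)}-\mathbf 1(j=0)
$$

has conditional mean $D_ju(x)$. Let $U_{\mathbf j}(x)$ be the average of $\prod_iX_{j_i}(x,Y_{l_i})$ over all ordered $k$-tuples of distinct indices $l_i>n_1$. It is conditionally unbiased for the corresponding product in (4).

That product is of order at most $2^{-\beta|\mathbf j|}$, where $|\mathbf j|=j_1+\dots+j_k$, so we truncate according to $|\mathbf j|$. For a target accuracy $\varepsilon\in[1/N,1]$, put

$$
t=\frac{\log_2(1/\varepsilon)}\beta,\qquad
J=\Big\lceil\frac{\log_2(1/\varepsilon)}s\Big\rceil,\qquad
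\lambda=\frac{3\log_2\ell}\beta,\qquad
\Delta(\mathbf j)=\max_ij_i-\frac{|\mathbf j|}k,
$$

and define

$$
\mathcal J_k=
\begin{cases}
\{\mathbf j\in\mathbb N_0^k:\ |\mathbf j|\le t+\min(\lambda k,\ \Delta(\mathbf j)/2)\},& k\le s/\beta,\\[2pt]
\{\mathbf j\in\mathbb N_0^k:\ |\mathbf j|\le t+\lambda k\},& k>s/\beta.
\end{cases}
$$

The term $\Delta(\mathbf j)/2$ retains extra products of unequal levels. These have small variance after projection by $P_J$, and keeping them avoids logarithmic losses. The estimator of $\log q$ is

$$
Z=\log\tilde q+\sum_{k=1}^{\ell}\frac{(-1)^{k+1}}kT_k,\qquad T_k=\sum_{\mathbf j\in\mathcal J_k}U_{\mathbf j}. \tag{5}
$$

## 3 Extension to many strata

Let $Z_m$ be the estimator (5) in stratum $m$. Since $\mathbb E\log q_m$ equals $\log f$ up to a constant, we define

$$
\hat\theta=P_J\Big(\frac1M\sum_{m=1}^MZ_m\Big),\qquad
\hat f=\frac{\exp[\hat\theta]}{\int\exp[\hat\theta]}, \tag{6}
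$$

where $[\,\cdot\,]$ denotes truncation to $[-\log\Gamma,\log\Gamma]$. The minimax risk is

$$
\mathcal R(M,n)=\inf_{\check f}\sup_{\mathcal P}\mathbb E\|\check f-f\|^2 .
$$

For arbitrary $s,\beta>0$, let $K=\lceil s/\beta\rceil$ and

$$
a_1=\frac1s,\qquad a_k=\min\Big\{\frac1\beta,\ \frac1s+\frac{k-1}{k\beta}\Big\}\quad(k\ge2).
$$

Define

$$
\varepsilon_k=(Mn^k)^{-1/(2+da_k)},\qquad
\rho=\rho(M,n)=\max\Big\{\frac1M,\ \varepsilon_1^2,\ \dots,\ \varepsilon_K^2\Big\}. \tag{7}
$$

**Theorem 3.1.** *There are constants $\kappa,c,C$ such that, whenever*

$$
M\ge3\qquad\text{and}\qquad n\ge\kappa(\log M)^\kappa, \tag{8}
$$

*we have*

$$
c\,\rho\le\mathcal R(M,n)\le C\rho^+ .
$$

*Here $\rho^+=\rho$ if $s\le\beta$ or $s/\beta$ is an integer, and $\rho^+=\rho+(\log N)^C\varepsilon_K^2$ otherwise. The upper bound is attained by (6) with $\varepsilon^2=\min(1,\rho^+)$.*

**Remark.** The term $\varepsilon_k$, $k\ge2$, has the following meaning. Two laws for the fine oscillations of a stratum density can share their first $k-1$ moments and still give different values of $f$. They can be told apart only when $k$ observations from one stratum fall within a single oscillation.

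If all the densities $p_m$ were observed exactly, the natural estimator would be the normalized geometric mean of the $p_m/g_m$,

$$
f^\circ\propto f\exp\bar W,\qquad \bar W=M^{-1}\textstyle\sum_mW_m .
$$

The next result says how large the strata must be to match it.

**Corollary 3.2.** *Let $M\to\infty$ subject to (8), and put*

$$
\zeta=\max\Big\{\frac d{2s},\ \frac d{4s}+\frac d{8\beta}\Big\}.
$$

*Then $\mathcal R(M,n)=O(1/M)$ if and only if $\liminf n/M^\zeta>0$. If $n/M^\zeta\to\infty$, a suitable choice of $\varepsilon$ gives $\sup_{\mathcal P}\mathbb E\|\hat f-f^\circ\|^2=o(1/M)$.*

Some condition like (8) is unavoidable. The following bounds cover all stratum sizes.

**Theorem 3.3.** *Let $M\ge3$ and $n\ge1$.*

*(a) For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that*
$$
\mathcal R(M,n)\le C_\delta\big(\rho^{1-\delta}+e^{-c_\delta n}\big).
$$

*(b) If $g_m\equiv1$ for all $m$, then*
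$$
\mathcal R(M,n)\ge c\big(\rho+e^{-Cn}\big).
$$

Thus, for $g_m\equiv1$, no number of strata of bounded size gives uniform consistency. A rate polynomial in $M$ is possible exactly when $n$ is at least of order $\log M$.

## 4 Examples

**Example 1.** Averaging the stratum density estimators, as one does with known biasing functions, fails in model (1). Take $d=1$, $f\equiv1$, $g_m\equiv1$ and $W(x)=\pm\eta\cos2\pi x$ with equal probabilities. The average stratum density converges to a multiple of $\cosh(\eta\cos2\pi x)$, which is not $f$.

**Example 2.** Let $d=1$, $s=2$ and $\beta=1/2$. Under (8), Theorem 3.1 gives four regimes, each exact up to constants.

| Number of strata | Minimax risk | Limiting resource |
|---|---|---|
| $M\le n^{8/3}$ | $M^{-1}$ | strata |
| $n^{8/3}\le M\le n^{17/2}$ | $(Mn^2)^{-4/7}$ | close pairs |
| $n^{17/2}\le M\le n^{20}$ | $(Mn^3)^{-12/23}$ | close triples |
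| $n^{20}\le M$ | $(Mn^4)^{-1/2}$ | close quadruples |

The familiar rate $(Mn)^{-4/5}$ does not appear.

**Example 3.** Every term with $2\le k\le K$ is dominant somewhere. Put $a_0=0$ and write $\varepsilon^{-d}=n^x$. Then $\rho\le\varepsilon^2$ if and only if

$$
M\ge\varepsilon^{-2}\max_{0\le k\le K}n^{a_kx-k}.
$$

The increments $a_{k+1}-a_k$, $1\le k<K$, are positive and strictly decreasing. So the indices $1,\dots,K$ lead one after another as $x$ grows. If $K\ge3$, index 2 leads among them until some $x\ge6\beta$, where it already beats index 0.

When $s>\beta$, index 1 is strictly dominant for $s<x<1/(a_2-a_1)$. This interval is nonempty exactly when $s<2\beta$. In that range $\rho=N^{-2s/(2s+d)}$, the rate for known biasing functions.

## 5 An application to samples of densities

Let $p_1,\dots,p_M$ be i.i.d. random densities, each seen through $n$ draws, and assume only that $\|\log p_m\|_{(\beta)}\le L_0$. Their mean in the geometry of Egozcue et al. (2006) is the density $f\propto\exp(\mathbb E\log p_1)$.

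With $W_m=\log p_m-\mathbb E\log p_m$, conditions (1) and (2) hold automatically for $g_m\equiv1$, $s=\beta$ and some $L$ depending on $L_0$. The lower-bound constructions in the Appendix can be taken with $\|\log p_m\|_{(\beta)}\le L_0$. Under (8), the minimax risk for this mean is therefore of exact order

$$
M^{-1}+(Mn)^{-2\beta/(2\beta+d)} .
$$

When $n$ is a power of $\log M$, each individual density can be estimated only at a rate logarithmic in $M$. Their geometric mean is nevertheless estimable at the rate of $Mn$ direct observations from it.

## 6 Concluding remarks

Under (2), the biasing functions of a stratified sample need only be known on average, on the logarithmic scale. The cost of the remaining uncertainty is described by (7), and it depends on the number of strata and on their size separately.

Several questions remain. We have not determined the logarithmic factor in the last regime for non-integer $s/\beta>1$, nor the exact exponent when $n$ is a fixed multiple of $\log M$. The estimator uses $s$, $\beta$ and $L$, so adaptation is open. Strata of very unequal sizes would also need a separate analysis.

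## 7 Appendix

### A. Wavelet facts

We use the following standard properties, for $a>0$ below the regularity of the basis. See Cohen et al. (1993), Giné and Nickl (2016, Chapter 4) and, for (W2), Runst and Sickel (1996).

**(W1)** Level $j$ has at most $C2^{jd}$ functions, $\sum_\nu|\psi_{j,\nu}|\le C2^{jd/2}$, and $D_01=1$. Moreover,
$$
|D_j(x,y)|+\int D_j(x,z)^2dz\le C2^{jd},\qquad
\|D_ju\|_\infty\le C\min\{\|u\|_\infty,\ 2^{-ja}\|u\|_{(a)}\}.
$$

**(W2)** We have $\|uv\|_{(a)}\le C\|u\|_{(a)}\|v\|_{(a)}$. Composition with a fixed smooth function preserves boundedness in $\|\cdot\|_{(a)}$.

**(W3)** If $h\le1$ and the derivatives of $u$ of each order $0\le i\le\lfloor a\rfloor+1$ are bounded by $Ah^{-i}$, then $\|u\|_{(a)}\le CAh^{-a}$.

### B. Proofs of the upper bounds

Assume $\beta\le s$. By taking $\kappa$ large in (8), we may suppose that $\ell$ exceeds any given constant and that $n$ exceeds any given power of $\ell$.

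Within a stratum, $\mathbb E'$ denotes expectation given $W$ and the first $n_1$ observations. For a random function $T$, put $\operatorname{Var}'T=\mathbb E'\|T-\mathbb E'T\|^2$. Let

$$
\sigma=\sum_j\|D_ju\|_\infty,\qquad \gamma=\min\{1/8,\ \beta/(4d)\}.
$$

**Lemma 7.1.** *Assume (8). There is an event $G$, determined by $W$ and the first $n_1$ observations, with $\mathbb P(G^c)\le C\exp(-cn^{1/4})$, on which*
$$
\|D_ju\|_\infty\le C2^{-j\beta}\ \text{ for all } j,\qquad \|u\|_\infty\le\sigma\le n^{-\gamma/2}\le1/2 .
$$

*Proof.* Given $W$, $\hat c_{j,\nu}$ is unbiased for $c_{j,\nu}=\langle q,\psi_{j,\nu}\rangle$, and its summands are bounded by $Cn^{1/8}$. Let $G$ be the event that all coefficients in (3) have error at most $n^{-1/4}$. Hoeffding's inequality and a union bound give the bound on $\mathbb P(G^c)$.

On $G$, each thresholded coefficient is at most $2|c_{j,\nu}|$ in modulus and lies within $3n^{-1/4}$ of $c_{j,\nu}$; this argument is from Donoho et al. (1995). By (W2), $\|q\|_{(\beta)}\le C$. Hence

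$$
\|\tilde q\|_{(\beta)}\le C,\qquad \|\tilde q-q\|_\infty\le C\big(n^{-1/8}+n^{-\beta/(4d)}\big).
$$

In particular $\tilde q$ is not replaced by 1. It follows that $\|u\|_\infty\le Cn^{-\gamma}$ and, by (W2), $\|u\|_{(\beta)}\le C$. Now (W1) gives the first bound, and also $\sigma\le Cn^{-\gamma}\log n\le n^{-\gamma/2}$. □

**Lemma 7.2.** *Under (8), on $G$, we have $\|\mathbb E'Z-\log q\|_\infty\le C\varepsilon$.*

*Proof.* The series (4) converges absolutely. Its terms with $k>\ell$ contribute at most $2^{-\ell}\le\varepsilon$. Every other omitted product is bounded by $C^k2^{-\beta|\mathbf j|}$.

Since $2^{-\beta t}=\varepsilon$, $\beta t\le\ell$ and $2^{-\beta\lambda}=\ell^{-3}$,

$$
\sum_{|\mathbf j|>t+\lambda k}2^{-\beta|\mathbf j|}
\le2^{-\beta(1-1/\ell)(t+\lambda k)}\Big(\sum_{j\ge0}2^{-\beta j/\ell}\Big)^k
\le2\varepsilon\,\ell^{-2k}(C\ell)^k .
$$

After multiplication by $C^k$, these bounds sum over $k$ to at most $C\varepsilon$.

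For the finitely many $k\le s/\beta$ we also omit the indices with $|\mathbf j|>t+\Delta(\mathbf j)/2$. Group them by the vector $\mathbf z\in\mathbb N_0^k$ with $z_i=\max\mathbf j-j_i$. Within a group, $\Delta(\mathbf j)=|\mathbf z|/k$ and the values $|\mathbf j|$ are distinct integers. Their contribution is thus at most

$$
C\sum_{\mathbf z}2^{-\beta(t+|\mathbf z|/(2k))}\le C\varepsilon .\qquad\square
$$

The next lemma shows that projecting by $P_J$ caps the cost of the finest factor of a product at $2^{dJ}$.

**Lemma 7.3.** *Let $k\le n/4$, and let $\mathcal J_k\subset\mathbb N_0^k$ be any finite permutation-invariant set. For any pilot with $1/\Gamma\le\tilde q\le\Gamma$ and $\sigma<\infty$,*

$$
\operatorname{Var}'(P_JT_k)\le\sum_{r=1}^kV_{k,r},\qquad
V_{k,r}=4^k\,r!\,(C/n)^r\sigma^{2(k-r)}S_{k,r},
$$

*where*

$$
S_{k,r}=\max_{\mathbf j'\in\mathbb N_0^{k-r}}\ \sum_{\mathbf i\in\mathbb N_0^r:\ (\mathbf i,\mathbf j')\in\mathcal J_k}
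2^{d\min\{|\mathbf i|,\ J+|\mathbf i|-\max\mathbf i\}} .
$$

*Proof.* The statistic $P_JT_k$ is a U-statistic with a symmetric kernel. The decomposition of Hoeffding (1948), applied to each coefficient, gives

$$
\operatorname{Var}'(P_JT_k)=\sum_{r=1}^k\binom kr^2\binom{n-n_1}r^{-1}\mathbb E'\|P_Jh_r\|^2 .
$$

Here $h_r$ is obtained by centering, in each of $Y_1,\dots,Y_r$, the function

$$
\sum_{\mathbf j\in\mathcal J_k}\ \prod_{l\le r}\frac{D_{j_l}(\cdot,Y_l)}{g(Y_l)\tilde q(Y_l)}\ \prod_{l>r}D_{j_l}u ,
$$

where $Y_1,\dots,Y_r$ now denote new observations. The combinatorial factor is at most $4^kr!(4/n)^r$. Centering is an orthogonal projection, so omitting it gives an upper bound. Since $gq/(g\tilde q)^2\le C$, we may remove the denominators and integrate with respect to Lebesgue measure, at the cost of a factor $C^r$.

Fix the last $k-r$ indices $\mathbf j'$ and put $w=\prod_{l>r}D_{j_l}u$. For each basis function $\varphi$ of the range of $P_J$, let

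$$
F_{\varphi,\mathbf i}(y_1,\dots,y_r)=\int\varphi(x)w(x)\prod_{l\le r}D_{i_l}(x,y_l)\,dx .
$$

This function lies in the tensor product of the ranges of the $D_{i_l}$. For fixed $\varphi$, different $\mathbf i$ therefore give orthogonal functions. Bessel's inequality in $x$ and (W1) yield

$$
\sum_\varphi\|F_{\varphi,\mathbf i}\|^2\le C^r\|w\|_\infty^2\,2^{d|\mathbf i|}.
$$

For a second bound, suppose without loss of generality that $i_1=\max\mathbf i$. As a function of $y_1$, $F_{\varphi,\mathbf i}$ is the projection by $D_{i_1}$ of $\varphi w\prod_{l\ge2}D_{i_l}(\cdot,y_l)$. Drop this projection, integrate over $y_2,\dots,y_r$, and sum over the at most $C2^{dJ}$ functions $\varphi$. This gives

$$
\sum_\varphi\|F_{\varphi,\mathbf i}\|^2\le C^r\|w\|_\infty^2\,2^{d(J+|\mathbf i|-i_1)} .
$$

The part belonging to $\mathbf j'$ thus has norm at most $\|w\|_\infty(C^rS_{k,r})^{1/2}$. Finally, apply the triangle inequality over $\mathbf j'$ and use $\sum_{\mathbf j'}\|w\|_\infty\le\sigma^{k-r}$. □

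**Lemma 7.4.** *Under (8), on $G$, we have $\operatorname{Var}'(P_JZ)\le CV$, where*
$$
V=\sum_{k=1}^K\ell_k\,\varepsilon^{-da_k}n^{-k},
$$
*with $\ell_k=1$ for $k\le s/\beta$ and $\ell_k=\ell^C$ otherwise.*

*Proof.* Put

$$
v_r=2^{d\min\{t,\ J+(1-1/r)t\}},\qquad V^*=\max_{r\le K}v_r/n^r .
$$

Then $v_r\le C\varepsilon^{-da_r}$. Since $KJ\ge t$, we have $v_r=v_K$ for $r\ge K$.

The sum defining $S_{k,r}$ has at most $(t+\lambda k+1)^r\le\ell^{2k}$ terms. Since $\max\mathbf i\ge|\mathbf i|/r$, each term is at most $2^{d\lambda k}v_r$. Using $r!\le\ell^k$ and Lemma 7.1,

$$
V_{k,r}\le\ell^{Ck}n^{-\gamma(k-r)}\frac{v_r}{n^r}\le\ell^{Ck}n^{-\gamma(k-\min(r,K))}V^* . \tag{9}
$$

Unless $k=r\le K$, we have $k-\min(r,K)\ge k/(K+1)$. For such pairs, (8) and (9) give $V_{k,r}\le16^{-k}V^*$.

It remains to treat $k=r\le K$.

- If $k>s/\beta$, then (9) gives $V_{k,k}\le\ell^Cv_k/n^k$.
- If $k=1$, then $P_JU_j=0$ for $j>J$. We may therefore restrict $\mathcal J_1$ to $j\le\min(t,J)$, which gives $V_{1,1}\le Cv_1/n$.
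- If $2\le k\le s/\beta$, use $|\mathbf j|-\max\mathbf j=(1-1/k)|\mathbf j|-\Delta(\mathbf j)$ and group by $\mathbf z$ as in Lemma 7.2. Summing a geometric series in each group,
$$
S_{k,k}\le C\,2^{d(J+(1-1/k)t)}\sum_{\mathbf z}2^{-d|\mathbf z|/(2k)}\le Cv_k,
$$
because $J\le t/k+1$. Hence $V_{k,k}\le Cv_k/n^k$.

The triangle inequality over $k$ in (5) completes the proof. □

*Proof of the upper bound in Theorem 3.1.* By (W1), $\|Z\|_\infty\le\exp(C\ell^2)$ always. Under (8), the event $G^c$ therefore contributes at most $C/N$ to each second moment below.

Let $\theta^\circ=M^{-1}\sum_m\log q_m$. Since $P_J$ preserves constants,

$$
\hat\theta-\theta^\circ=(P_J-I)(\log f+\bar W)+\frac1M\sum_mP_J(\mathbb E'Z_m-\log q_m)+\frac1M\sum_mP_J(Z_m-\mathbb E'Z_m).
$$

The $W_m$ are independent and centered, and so are the summands of the last term. The map $\theta\mapsto e^\theta/\int e^\theta$ is Lipschitz in $\mathcal L_2$ on uniformly bounded functions, and truncation does not increase the distance to $\theta^\circ$. By (W1) and Lemmas 7.2 and 7.4,

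$$
\mathbb E\|\hat f-f^\circ\|^2\le C\Big\{\varepsilon^2+\frac1N+\frac{2^{-2J\beta}+V}M\Big\},\qquad
\mathbb E\|f^\circ-f\|^2\le\frac CM . \tag{10}
$$

If $\rho^+\ge1$, the claim holds because $\hat f$ is bounded. Otherwise take $\varepsilon^2=\rho^+$. Then $\varepsilon\ge\varepsilon_k$ for $k\le K$, so $\varepsilon^{-da_k}/(Mn^k)\le\varepsilon_k^2$. Hence $V/M\le C\rho^+$. □

*Proof of Corollary 3.2.* We have $\varepsilon_k^2=O(1/M)$ if and only if $M^{da_k/(2k)}=O(n)$. For $k\ge2$,

$$
\frac{da_k}{2k}\le\frac d{2ks}+\frac{d(k-1)}{2k^2\beta}\le\frac d{4s}+\frac d{8\beta},
$$

with equality for $k=2$ when $s\ge2\beta$. When $s\le2\beta$, the right side is at most $da_1/2=d/(2s)$. Hence $\max_{k\le K}da_k/(2k)=\zeta$.

When the logarithmic factor is present, $da_K/(2K)=d/(2K\beta)<d/(2s)$, and this strict inequality absorbs it. The first assertion now follows from Theorem 3.1.

If $n/M^\zeta\to\infty$, let $\varepsilon\sqrt M\to0$ so slowly that $V\to0$. Then (10) gives the second assertion. □

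*Proof of Theorem 3.3(a).* Constants may now depend on $\delta$. First suppose that $n\ge\kappa'\log M$ with $\kappa'$ large, so that $n$ exceeds any given multiple of $\ell$. Choose $\beta'<\beta''<\beta$, with $\beta'$ close to $\beta$. We modify (5) in three ways:

- the pilot is the unthresholded estimator up to a fixed level $j_*$;
- $t=\log_2(1/\varepsilon)/\beta'$;
- $\mathcal J_k=\{|\mathbf j|\le t\}$ for all $k$.

We have $\|q-P_{j_*}q\|_{(\beta'')}\le C2^{-j_*(\beta-\beta'')}$, and the pilot involves only finitely many coefficients. By Hoeffding's inequality and (W2), for large $j_*$ the norm $\|u\|_{(\beta'')}$ is below any given constant, outside an event of probability $Ce^{-cn}$. In particular, we can ensure that

$$
\sum_j2^{j\beta'}\|D_ju\|_\infty\le1/8 .
$$

The conditional bias of $Z$ is then at most $2^{-\beta't}\sum_k8^{-k}+2^{-\ell}\le2\varepsilon$.

The sum defining $S_{k,r}$ has at most $\binom{\lfloor t\rfloor+r}r\le(C\ell)^r/r!$ terms, each at most $v_r$. Lemma 7.3, with $\sigma\le1/8$, gives

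$$
V_{k,r}\le16^{-k}(C\ell/n)^rv_r .
$$

Here $C\ell/n\le1$, and $v_r$ is constant for $r\ge K+1$ if $\beta'$ is close enough to $\beta$. Also $\|Z\|_\infty\le e^{C\ell}$ always, so the exceptional event is negligible. As in (10), the risk is at most

$$
C\Big\{\varepsilon^2+\frac1M+\ell^C\sum_{r\le K+1}\frac{\varepsilon^{-da_r'}}{Mn^r}\Big\},
$$

where $a_r'$ is $a_r$ computed with $\beta'$.

Take $\varepsilon^2=\rho^{1-\delta}$. Since $\varepsilon_{K+1}\le\varepsilon_K$, we have $\varepsilon\ge\varepsilon_r^{1-\delta}$ for all $r\le K+1$. For $\beta'$ close to $\beta$, the $r$th summand is then at most

$$
\varepsilon^2\,\varepsilon_r^{(2+da_r)-(1-\delta)(2+da_r')}\le\varepsilon^2N^{-c}.
$$

This absorbs $\ell^C$ and gives the bound $C\rho^{1-\delta}$.

If $n<\kappa'\log M$, use only $M'=\lfloor e^{n/\kappa'}\rfloor$ strata and note that $\rho(M',n)\le(M')^{-c}$. If $M'<3$, then $n$ is bounded and the claim is trivial. □

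### C. Proofs of the lower bounds

We first take $g_m\equiv1$, with arbitrary $M$, $n$, $s$ and $\beta$.

*Preliminaries.* Let $p$ be a random density and put $\vartheta=\mathbb E\log p$. Suppose that $\|\log p\|_{(\beta)}$ and $\|\vartheta\|_{(s)}$ are bounded by a small enough constant. Then $f=e^\vartheta/\int e^\vartheta$ and $W=\log p-\vartheta$ satisfy (2), and the stratum density is $p$.

Let $I_0=[1/4,3/4]^d$. If two such models have $\vartheta-\vartheta'$ supported in $I_0$, then

$$
\|f-f'\|^2\ge c\min_{z\in\mathbb R}\|\vartheta-\vartheta'-z\|^2\ge\frac c2\|\vartheta-\vartheta'\|^2 . \tag{11}
$$

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Consider models indexed by $\omega\in\{-1,1\}^Q$. Suppose that $\|f_\omega-f_{\omega'}\|^2$ is at least $\alpha$ times the Hamming distance, and that neighboring data laws have squared Hellinger distance at most 1. Then the minimax risk is at least $cQ\alpha$.

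Let $\Lambda_k$ be the Legendre polynomial of degree $k$, so that $|\Lambda_k|\le1$ on $[-1,1]$. Put

$$
H_k(z)=\frac12\int_{-1}^1\log(1+z\xi)\Lambda_k(\xi)\,d\xi .
$$

For $k\ge1$ and $|z|\le1/2$, Rodrigues' formula and integration by parts give

$$
H_k(z)=\frac{(-1)^{k-1}z^k}{2^{k+1}k}\int_{-1}^1\frac{(1-\xi^2)^k}{(1+z\xi)^k}\,d\xi . \tag{12}
$$

For fixed $k$, it follows that $H_k(z)=c_kz^k+O(|z|^{k+1})$ with $c_k\ne0$. Restricting the integral to $|\xi|\le1/2$ also shows that $|H_k(z)|\ge(|z|/8)^k$ for every $k\ge1$.

Fix a smooth nonzero $\Psi_0$ supported in $I_0$, with $|\Psi_0|\le1$ and $\int\Psi_0=0$. Below, $\eta>0$ is a small constant.

*The terms $1/M$ and $\varepsilon_1^2$.* Let $p=1+\eta\Psi_0$ with probability $1/2\pm1/(4\sqrt M)$, and let $p=1$ otherwise. Even if all $M$ densities are observed, the two models have squared Hellinger distance at most $1/2$. Their functions $\vartheta$ differ by $\log(1+\eta\Psi_0)/(2\sqrt M)$, so (11) gives $\mathcal R\ge c/M$.

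When $W\equiv0$ we have $N$ direct observations from $f$. The classical lower bound for Hölder densities near the uniform one gives $\mathcal R\ge cN^{-2s/(2s+d)}=c\varepsilon_1^2$.

*The terms $\varepsilon_k^2$, $2\le k\le K$.* Put $h_0=\varepsilon_k^{1/(k\beta)}$ and $b_0=\max(h_0,\varepsilon_k^{1/s})$. Then $b_0h_0^{k-1}=\varepsilon_k^{a_k}$, so

$$
Mn\,b_0^d\,(nh_0^d)^{k-1}\varepsilon_k^2=1. \tag{13}
$$

If $nh_0^d>1$, then (13) gives $Mn\,\varepsilon_k^{2+d/s}<1$. In that case $\varepsilon_k<\varepsilon_1$ and there is nothing to prove. So assume $nh_0^d\le1$. Set $h=c_*h_0$, $b=b_0/2$ and $A=\eta h^\beta$, where $c_*\le1/4$ is a small constant.

Choose smooth functions, all bounded by 1 in modulus, as follows:

- $\Psi$ is supported in $(-1/2,1/2)^d$, with $\int\Psi=0$ and $\int\Psi^k\ne0$. A narrow positive bump together with a wide, shallow negative one will do.
- $\Phi$ is nonzero and supported in $[-1/4,1/4]^d$.
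- $\chi$ equals 1 on $I_0$ and is supported in $[1/8,7/8]^d$.

Take $Q\ge(4b)^{-d}$ disjoint cubes of side $b$ in $I_0$, with centers $z_\nu$, and put

$$
\pi_\omega(x)=\sum_{\nu=1}^Q\omega_\nu\Phi\big((x-z_\nu)/b\big).
$$

To generate $p$, draw $S$ uniformly from $[0,1)^d$ and form the grid $x_i=h(i+S)$, $i\in\mathbb Z^d$. Given $S$, draw independent $\xi_i\in[-1,1]$ with densities $\{1+\pi_\omega(x_i)\Lambda_k(\xi)\}/2$. Let

$$
p(x)=1+A\sum_i\chi(x_i)\,\xi_i\,\Psi\big((x-x_i)/h\big).
$$

This is a density, and $\|\log p\|_{(\beta)}\le C\eta$ by (W3).

The random shift makes $\vartheta_\omega$ smoother than $p$. The position of a fixed $x$ within its grid cell is uniform, so

$$
\vartheta_\omega(x)=\int H_0\big(A\chi(x-hv)\Psi(v)\big)\,dv+\int\pi_\omega(x-hv)\,H_k\big(A\Psi(v)\big)\,dv .
$$

The first term does not depend on $\omega$, and its derivatives of each fixed order are $O(A)$. By (W3) and (12), the second has $\|\cdot\|_{(s)}$ norm at most $CA^kb^{-s}\le C\eta^k$. The models therefore lie in $\mathcal P$ for small $\eta$.

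The coefficient of $\omega_\nu$ in $\vartheta_\omega$ is supported in the $\nu$th cube, where it equals

$$
A^k\Big\{c_k\Big(\int\Psi^k\Big)\Phi\big((x-z_\nu)/b\big)+O(h/b+A)\Big\}.
$$

For small $c_*$ and $\eta$, (11) gives the separation $\alpha=cA^{2k}b^d$.

To bound the Hellinger distance in one stratum, reveal $S$ and the grid cell of each observation. Since $\int\Psi=0$, the cell labels are independent of the $\xi_i$ given $S$, and their law does not depend on $\omega$. Given this information, the observations in different cells are independent.

Changing one $\omega_\nu$ affects at most $C(b/h)^d$ cells, all with $\chi(x_i)=1$. In such a cell holding $r$ observations, their rescaled positions have joint density

$$
\mathbb E\prod_{l\le r}\big(1+A\xi\Psi(v_l)\big)\ge2^{-r},
$$

where the expectation is over $\xi$. The polynomial $\Lambda_k$ is orthogonal to all polynomials of lower degree. So the two joint densities coincide if $r<k$, and differ by at most $2^{r+1}A^k$ otherwise. Their squared Hellinger distance is then at most $4\cdot8^rA^{2k}$.

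A cell holds exactly $r$ observations with probability at most $(nh^d)^r/r!$. Sum over cells and strata, and use $nh^d\le1$ and (13). The squared Hellinger distance between neighboring data laws is at most

$$
CM\Big(\frac bh\Big)^dA^{2k}\sum_{r\ge k}\frac{(8nh^d)^r}{r!}
\le CMn\,b^d(nh^d)^{k-1}A^{2k}\le C\eta^{2k}\le1 .
$$

Assouad's lemma gives $\mathcal R\ge cA^{2k}\ge c\varepsilon_k^2$. Thus $\mathcal R\ge c\rho$ when $g_m\equiv1$.

*Proof of Theorem 3.3(b).* It remains to obtain the term $e^{-Cn}$. Let $p=1+\eta\xi\Psi_0$, where $\xi$ has density $(1\pm\Lambda_{n+1})/2$. Both models lie in $\mathcal P$ for a small $\eta$ that does not depend on $n$.

The likelihood of a stratum is a polynomial of degree at most $n$ in $\xi$. The two models therefore give exactly the same law of the data, for every $M$. Their functions $\vartheta$ differ by $2H_{n+1}(\eta\Psi_0)$, whose norm is at least $e^{-Cn}$ by (12). The claim follows from (11). □

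*Proof of the lower bound in Theorem 3.1.* Let $\mathcal R_1$ denote the minimax risk for $g_m\equiv1$, and put $n'=\lceil4B^2n\rceil$. Given $n'$ observations per stratum from that model, accept each with probability $g_m(Y)/B\ge B^{-2}$. Accepted observations have density (1). Outside an event of probability at most $Me^{-cn}$, every stratum yields at least $n$ of them.

Estimators may be taken bounded, so

$$
c\,\rho(M,n')\le\mathcal R_1(M,n')\le\mathcal R(M,n)+CMe^{-cn}.
$$

Here $\rho(M,n')\ge c\rho(M,n)\ge c/M$. For large $\kappa$ in (8), the last term is at most half the left side. Hence $\mathcal R(M,n)\ge c\rho(M,n)$. □
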